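# On Average Shifted Histograms and the Exact Efficiency Bound for Honest Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An honest forest, in this paper, is an average of histograms over partitions of the unit cube into axis-parallel boxes, chosen without looking at the observations that fill them. The partitions may depend in any way on the unknown function. For every twice continuously differentiable density in $d$ dimensions we find the limit of $n^{4/(d+4)}$ times the smallest integrated mean squared error of such a forest. The same is done for regression, with a smooth positive design density and negligibly few empty cells.

The limit is the value of a concave variational problem. It is attained by an average shifted histogram with locally varying binwidths, mixed with a vanishing proportion of very large bins. Where the local variance and all first partial derivatives are nonzero, every forest attaining the limit must asymptotically have the same binwidths and the same product triangle kernel. We also find the exact price of using finitely many independent trees. For densities with three continuous derivatives, a data-driven forest attains the bound.

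*Key words and phrases:* average shifted histograms, random forests, integrated mean squared error, efficiency bound, variable binwidths, convex duality.

## 1. Introduction.

A histogram improves when it is averaged with shifted copies of itself. This is the average shifted histogram (ASH) of Scott (1985). Hjort (1986) worked out its integrated mean squared error (IMSE) in $d$ dimensions. With binwidths $s_1,\dots,s_d$ and many shifts, the leading terms are

$$\Big(\frac23\Big)^d(ns_1\cdots s_d)^{-1}+\frac1{144}\int\Big(\sum_i s_i^2\ddot f_{ii}\Big)^2dx. \tag{1.1}$$

He also suggested letting the binwidths vary with $x$. Random forests (Breiman, 2001) take the idea much further, by averaging over partitions into boxes of any size and shape, adapted to the function at hand. It is natural to ask how much all this freedom can gain, and which forest is best.

Earlier work treats either a single partition or a particular way of drawing partitions. Kogure (1987) studied optimal cells for one univariate histogram. Tan, Agarwal and Yu (2022) showed that one honest tree, even an oracle one, has risk at least of order $n^{-2/(d+2)}$ for additive functions. Lin and Jeon (2006) bounded the variance of nonadaptive forests from below.

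Rates for specific forests are due to Arlot and Genuer (2014), whose "toy forest" is the univariate ASH, and to Klusowski (2021), Mourtada, Gaïffas and Scornet (2020) and O'Reilly and Tran (2024). Cattaneo, Klusowski and Underwood (2025) give the bias and variance constants of the Mondrian forest. These papers do not optimize over forests.

We carry out that optimization for honest forests, with the exact constant, separately for each smooth $f$. Section 2 treats the bias and variance of an arbitrary forest. Section 3 constructs an ASH with varying binwidths and extends (1.1) to it. Section 4 shows that no forest does better, and that an equally good one must resemble it. Section 5 discusses consequences and the choice of binwidths from data. Proofs are in the Appendix.

Let $Q=[0,1]^d$. A *box* is a product of nondegenerate intervals in $Q$, and $N_A$ is the number of observations in the box $A$. Two problems are treated together.

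**(D)** $X_1,\dots,X_n$ are independent with density $f\in C^2(Q)$. The estimate in cell $A$ is $N_A/(n|A|)$. Here we put $p=1$ and $v=f$.

**(R)** The pairs $(X_j,Y_j)$ are independent and identically distributed, and $X_j$ has a positive density $p\in C^1(Q)$. The function $f(x)=E(Y\mid X=x)$ is in $C^2(Q)$, and $v(x)=\operatorname{Var}(Y\mid X=x)$ is continuous. The estimate in $A$ is the mean response there, or $0$ if $N_A=0$.

Write $d\mu=p\,dx$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ in $L_2(\mu)$. Means and covariances under $\mu$ conditioned on $A$ are written $f_A$ and $\operatorname{cov}_A$. Dots denote partial derivatives.

A *forest* is a probability law on finite partitions of $Q$ into boxes. It may depend on $n,f,p,v$, but not on the sample. A law fitted to separate data is covered by conditioning on those data. The estimator $\hat f$ averages the estimates from $M$ independent partitions, or *trees*. When $M=\infty$ it is their expectation over the law, which includes every weighted average of finitely many given histograms.

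We put $\mathrm{IMSE}=E\|\hat f-f\|^2$ and assume, as $n\to\infty$,

$$h=n^{-1/(d+4)},\qquad (2Mh^2)^{-1}\to\kappa\in[0,\infty). \tag{1.2}$$

In (R) we consider only forests for which a new point rarely lands in an empty cell:

$$e_n=E\sum_A\mu(A)\{1-\mu(A)\}^n=o(h^4). \tag{1.3}$$

## 2. Averages of Arbitrary Histograms.

### 2.1. Bias of a forest.

Let $A(x)$ be the random cell containing $x$, and put $b(x)=E\{f(x)-f_{A(x)}\}$. Apart from the effect of empty cells, this is minus the bias. For every $g\in L_2(\mu)$,

$$\langle b,g\rangle=E\int \operatorname{cov}_{A(x)}(f,g)\,d\mu(x). \tag{2.1}$$

In particular, $\langle b,f\rangle$ is the mean integrated squared bias of a single tree. Formula (2.1) leads to the convex cone

$$\mathcal C=\{g\in L_2(\mu):\ \operatorname{cov}_A(f,g)\ge0\text{ for every box }A\}.$$

It contains $f$. If $g\in\mathcal C$, no cell can cancel the contribution of another in (2.1).

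### 2.2. Variance of a forest.

The kernel of the forest, and the norm we need for it, are

$$K(x,y)=E\,\frac{I\{y\in A(x)\}}{\mu(A(x))},\qquad \|K\|_v^2=\iint K(x,y)^2v(y)\,d\mu(y)\,d\mu(x).$$

In (D) put $K^\circ=K$. In (R) define $K^\circ$ by inserting the factor $1-\{1-\mu(A(x))\}^n$ inside the expectation. Lemma A.1 shows that every sequence of forests satisfies

$$h^{-4}\,\mathrm{IMSE}\ge\{1-o(1)\}R-o(1),\qquad R=h^{-4}\|b\|^2+2\kappa h^{-2}\langle b,f\rangle+h^d\|K^\circ\|_v^2. \tag{2.2}$$

### 2.3. The right choice: The product triangle.

The ASH with binwidths $t=(t_1,\dots,t_d)$ has kernel

$$T_t(z)=\prod_i t_i^{-1}(1-|z_i|/t_i)_+ .$$

This is also the density of the difference of two independent uniform points in a box with sides $t$. Direct integration gives

$$\int T_\tau^2\,dz=\frac{(2/3)^d}{\tau_1\cdots\tau_d},\qquad \int T_tT_\tau\,dz=\prod_i\psi(t_i/\tau_i)\int T_\tau^2\,dz,$$

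where $\psi(r)=(3-r)/2$ for $0\le r\le1$ and $\psi(r)=(3r-1)/(2r^2)$ for $r\ge1$.

The derivative of $\log\psi(r)+(r^2-1)/4$ on these two ranges is

$$-\frac{(1-r)(2-r)}{2(3-r)}\qquad\text{and}\qquad\frac{(r-1)(3r^2+2r-4)}{2r(3r-1)} .$$

Hence $\psi(r)\ge e^{-(r^2-1)/4}$. Multiplying over the coordinates and using $e^{-y}\ge1-y$, we get

$$\prod_i\psi(r_i)+\frac14\sum_i r_i^2\ \ge\ 1+\frac d4, \tag{2.3}$$

with equality only if all $r_i=1$.

This inequality will show that mixing cells of different sizes at a point never pays, to first order in the variance. Its use resembles the classical argument for the kernel of Epanechnikov (1969). It will be applied one cell at a time, so no stationarity is needed.

## 3. Average Shifted Histograms with Varying Binwidths.

A *design* consists of positive functions $\alpha_1,\dots,\alpha_d\in C^1(Q)$ and finitely many boxes $B_l$ with weights $\nu_l\ge0$. Put $w_i=x_i(1-x_i)$. We want binwidths close to $h\{w_i\alpha_i(x)\}^{1/2}$ at $x$. The factor $w_i$, familiar from Chebyshev spacing, controls the boundary bias.

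Write $x_i=(1-\cos u_i)/2$, so that $Q$ corresponds to $[0,\pi]^d$. Fix $\Lambda$ with $\Lambda^2\ge\max_{i,x}\alpha_i(x)$. A tree is drawn as follows.

1. Cover $u$-space by a uniformly shifted grid of cubic blocks with side $\Lambda h$.
2. Cut the block with centre $c$ into $N_i$ equal slices in direction $i$. The $N_i$ are independent. Each takes one of two consecutive values, with probabilities chosen so that $E(\Lambda/N_i)^2=\alpha_i(x(c))$.
3. Intersect the cells with $[0,\pi]^d$ and map them back to $Q$.

The probabilities $P(N\mid c)$ in step 2 are the linear blend weights of Hjort (1986), used here to interpolate between binwidths. They are Lipschitz in $c$, and only finitely many $N$ occur.

Finally, with probability $h^2\nu_l$ we use a different tree instead. It has $B_l$ as one cell. The rest of $Q$ is cut along the faces of $B_l$, and each piece is divided into $\lceil1/h\rceil^d$ equal boxes. We call the resulting forest a *variable ASH*. Each of its partitions can be obtained by recursive splitting and has $O(h^{-d})$ cells.

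Its limiting bias and variance are described by

$$L\alpha=-\frac1{12p}\sum_i\frac{\partial}{\partial x_i}\big(p\,w_i\alpha_i\dot f_i\big),\qquad B=L\alpha+\sum_l\nu_l I_{B_l}(f-f_{B_l}),$$

$$V(\alpha)=\Big(\frac23\Big)^d\int_Q v\prod_i(w_i\alpha_i)^{-1/2}dx .$$

**Theorem 1.** *Assume (D) or (R), and (1.2). For a fixed design and fixed $\Lambda$, the variable ASH satisfies (1.3), $h^{-2}b\to B$ in $L_2(\mu)$, and*

$$n^{4/(d+4)}\,\mathrm{IMSE}\to\|B\|^2+2\kappa\langle B,f\rangle+V_\Lambda ,$$

*where $V_\Lambda\to V(\alpha)$ as $\Lambda\to\infty$.*

We write $J=\|B\|^2+2\kappa\langle B,f\rangle+V(\alpha)$. This extends (1.1) to variable binwidths.

## 4. The Smallest Attainable IMSE.

### 4.1. The bound.

Let $G$ be the set of interior points of $Q$ at which $v\,\dot f_1\cdots\dot f_d\ne0$. By Lemma A.2, each $g\in\mathcal C$ is locally monotone in every variable on $G$, and differentiable almost everywhere there. Moreover $\gamma_i=p\,\dot f_i\,\dot g_i\ge0$. Elementary calculus gives

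$$\inf_{\tau_i>0}\Big\{\frac16\sum_i\tau_i^2\gamma_i+\frac{(2/3)^dv}{\tau_1\cdots\tau_d}\Big\}=\Big(1+\frac d2\Big)Z,\qquad Z=\Big\{\Big(\frac4{27}\Big)^dv^2\gamma_1\cdots\gamma_d\Big\}^{1/(d+2)} . \tag{4.1}$$

When $Z>0$ the minimizer satisfies

$$\tau_i^2=3Z/\gamma_i,\qquad Z=(2/3)^dv/(\tau_1\cdots\tau_d). \tag{4.2}$$

Define $\Phi(g)=(1+d/2)\int_GZ\,dx$. This is a concave function on $\mathcal C$.

**Theorem 2.** *Assume (D) or (R), and (1.2). The maximum*

$$\mathcal E_\kappa=\max_{g\in\mathcal C}\big\{\Phi(g)-\|g-\kappa f\|^2\big\}$$

*is finite, is attained at a unique $g^*$, and equals the infimum of $J$ over all designs. Every sequence of forests, subject to (1.3) in (R), satisfies*

$$\liminf_{n\to\infty}\ n^{4/(d+4)}\,\mathrm{IMSE}\ \ge\ \mathcal E_\kappa .$$

*There is a sequence of variable ASHs, satisfying (1.3), for which $n^{4/(d+4)}\,\mathrm{IMSE}\to\mathcal E_\kappa$. Finally, $\mathcal E_\kappa>0$ if and only if $G$ is nonempty.*

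**Remark 1.** For $\kappa=0$, maximizing over scalar multiples of $g$ gives

$$\mathcal E_0=\frac{d+4}4\Big(\frac{4d}{729}\Big)^{d/(d+4)}\Big[\sup_{g\in\mathcal C,\ \|g\|\le1}\int_G\Big(v^2\prod_ip\,\dot f_i\,\dot g_i\Big)^{1/(d+2)}dx\Big]^{2(d+2)/(d+4)} . \tag{4.3}$$

Thus (4.3) measures exactly how difficult $f$ is for forests. Any $g$ in the cone gives an explicit lower bound, for instance the standardized version of $f$ itself.

**Remark 2.** Suppose $G$ is nonempty. Let $g_0$ be the maximizer for $\kappa=0$. Trying $g_0+\kappa f$ shows that $\mathcal E_\kappa>\mathcal E_0$ for $\kappa>0$. The IMSE is nonincreasing in $M$, by (A.1). So independent trees can reach $\mathcal E_0$ if and only if $M/n^{2/(d+4)}\to\infty$, however they are randomized.

### 4.2. The forests that attain it.

Let $Z^*$ and $\tau^*$ correspond to $g^*$ through (4.1) and (4.2).

**Theorem 3.** *Under the assumptions of Theorem 2, let $G$ be nonempty. Then $Z^*>0$ almost everywhere on $G$. Every sequence of forests with $n^{4/(d+4)}\,\mathrm{IMSE}\to\mathcal E_\kappa$, subject to (1.3) in (R), has the following properties.*

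*(i) $h^{-2}b\to g^*-\kappa f$ in $L_2(\mu)$.*

*(ii) Let $X$ be uniform on $G$ and independent of the partition. The side lengths of $A(X)$, divided by $h$, converge in probability to $\tau^*(X)$.*

*(iii) For each $r>1$, with $S_r=\{x\in G:\ 1/r\le\tau_i^*(x)\le r\text{ for all }i\}$,*

$$h^d\int_{S_r}\int\Big\{K^\circ(x,y)-\frac{T_{h\tau^*(x)}(x-y)}{p(x)}\Big\}^2v(y)\,d\mu(y)\,d\mu(x)\to0 .$$

So on $G$ an efficient forest is locally an ASH, and its binwidths are uniquely determined.

**Remark 3.** The proof of Theorem 2 also treats designs without large bins. For these, $\inf J$ is the maximum of the same expression over the larger cone

$$\mathcal C_0=\{g:\ \langle L\alpha,g\rangle\ge0\text{ for all positive }\alpha\}.$$

Suppose $p$ is a product density and $G$ is the whole open cube. Then the members of $\mathcal C_0$ are monotone in the same directions as $f$. By the inequality of Harris (1960), two such functions have nonnegative covariance under a product measure. Hence $\mathcal C_0=\mathcal C$, and large bins are unnecessary.

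In general they do help. Take (R) with $d=1$, $p=1$ and $\kappa=0$. Let $\dot f>0$ and $v>0$ on $[0,c)$, let $\dot f(c)=0$, and let $v=0$ on $[c,1]$. Suppose also that $f_{[t,1]}>f(c)$ for all $t\le c$.

Since $\dot f(c)=0$, cutting $\alpha$ off smoothly just to the left of $c$ shows that the map $g\mapsto(g-\text{const})I_{[0,c]}$ preserves $\mathcal C_0$. It also preserves $\Phi$. The maximizer over $\mathcal C_0$ therefore vanishes on $(c,1]$, and on $[0,c]$ it is nondecreasing and nonzero with mean zero. It is thus positive on some $(t,c)$, and has negative covariance with $f$ on $[t,1]$. So it lies outside $\mathcal C$, and large bins strictly lower the constant.

## 5. Discussion.

### 5.1. Comparison with other estimators.

A kernel estimator can lose its second order bias when the bandwidth is varied suitably (Abramson, 1982). Theorem 2 shows that nothing similar is possible for honest forests when $G$ is nonempty, however smooth $f$ is.

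Consider linear regression, with $p=1$, $v=\sigma^2$ and $f=\sum\beta_ix_i$, all $\beta_i\ne0$. By Remark 3, $\mathcal C$ consists of the functions that are monotone in the directions given by the signs of the $\beta_i$. Then (4.3) gives

$$\mathcal E_0=c_d\,\big(\sigma^4|\beta_1\cdots\beta_d|\big)^{2/(d+4)},$$

where $c_d>0$ depends on $d$ only. Least squares has risk of order $1/n$ in the same problem.

Theorem 3(ii) excludes from efficiency every forest whose cell sizes stay random to first order. The loss can be large. By Lemmas 1 and 2 of Cattaneo, Klusowski and Underwood (2025), the Mondrian forest with lifetime $\lambda$ has, at interior points, the leading bias of the ASH with binwidth $\sqrt6/\lambda$. Its variance is larger by the factor $\{2\sqrt6\,(1-\log2)\}^d\approx1.50^d$.

### 5.2. Choice of smoothing parameters.

The best design depends on $f$, but a small part of the sample suffices to learn it.

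**Theorem 4.** *In (D) there is a rule, not depending on $f$, which selects a variable ASH from $\lceil\sqrt n\,\rceil$ observations and fills it, with $M=\infty$, using the others. For every density $f\in C^3(Q)$ it satisfies $n^{4/(d+4)}\,\mathrm{IMSE}\to\mathcal E_0$.*

The rule minimizes an estimate of the IMSE over a slowly growing list of designs. We make no claim about its computational cost.

### 5.3. Concluding Remarks.

Honesty is used here in a strong sense: no partition sees any observation that is averaged. The theorems therefore do not cover Breiman's original algorithm, or the tree-by-tree sample splitting of Wager and Athey (2018). Oblique cells and negative weights are also excluded. The asymptotics are for fixed $d$ and $f$. It would be interesting to have the corresponding constant for Hjort's absolute error criterion.

## Appendix

Two facts from real analysis will be used.

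**(F1)** A real function on an open box that is monotone in each variable is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987).

**(F2)** Let $\varphi$ be bounded and measurable. For almost every $x$, $|A|^{-1}\int_A|\varphi-\varphi(x)|\,dy\to0$ as the diameter of the box $A\ni x$ tends to zero, whatever its shape (Saks, 1937, Chapter IV).

**Lemma A.1.** *Inequality (2.2) holds.*

*Proof:* Conditioning on the sample gives, with the number of trees as a subscript,

$$\mathrm{IMSE}_M=(1-1/M)\,\mathrm{IMSE}_\infty+\mathrm{IMSE}_1/M . \tag{A.1}$$

In (D) we have $\mathrm{IMSE}_\infty=\|b\|^2+(\|K\|_v^2-\|f-b\|^2)/n$ and $\mathrm{IMSE}_1\ge\langle b,f\rangle$. Since $1/n=h^{d+4}$ and $M\to\infty$, (2.2) follows.

In (R), change the estimate in each empty cell from $0$ to $f_A$. By Jensen's inequality this changes $\hat f$ by at most $\|f\|_\infty^2e_n=o(h^4)$ in mean squared norm. We may therefore work with the modified estimator. Its bias is exactly $-b$, and again $\mathrm{IMSE}_1\ge\langle b,f\rangle$.

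For $M=\infty$, the weight of $Y_j$ at $x$ is $W_j(x)$, the forest average of $I\{X_j\in A(x)\}/N_{A(x)}$. A binomial variable $N'$ with parameters $n-1$ and $q$ has $E(1+N')^{-1}=\{1-(1-q)^n\}/(nq)$. Hence $E\{W_1(x)\mid X_1\}=K^\circ(x,X_1)/n$. Conditioning on the covariates and using Jensen's inequality,

$$\operatorname{Var}\hat f(x)\ge nE\{W_1(x)^2v(X_1)\}\ge n^{-1}\int K^\circ(x,y)^2v(y)\,d\mu(y).$$

Now integrate over $x$ and use (A.1). ∎

**Proof of Theorem 1:** We begin without the large bins.

*The bias.* Fix $u$. Let $z$ be the centre of its cell in $u$-space, before intersection with the cube, and let $s_i=\Lambda h/N_i$. The position of $u$ in its block is uniform.

For fixed $N$, a uniform position has coordinates $s_i(k_i+y_i)$ relative to the block centre. Here $y$ is uniform on $[-\frac12,\frac12]^d$, the slice index $k$ is independent of $y$, and $u_i-z_i=s_iy_i$. For any function $\varphi$ we thus have

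$$E\varphi(N,u-z)=\sum_NE\big[P\big(N\mid u-(s_i(k_i+y_i))_i\big)\,\varphi\big(N,(s_iy_i)_i\big)\big]. \tag{A.2}$$

Since $P$ is Lipschitz, $E(z_i-u_i)=O(h^2)$ uniformly. Also $Es_i^2=h^2\alpha_i+O(h^3)$. At points where all the $P(N\mid\cdot)$ are differentiable, that is almost everywhere, (A.2) gives

$$E(z_i-u_i)=\frac{h^2}{12}\frac{\partial\alpha_i}{\partial u_i}+o(h^2),\qquad E(z_i-u_i)(z_j-u_j)=\frac{h^2}{12}\alpha_i\delta_{ij}+O(h^3).$$

Let $F$ be $f$ as a function of $u$, and let $q$ be the density of $\mu$ in $u$-space. At an interior point,

$$f_A=F(z)+\sum_is_i^2\Big\{\frac{\ddot F_{ii}(u)}{24}+\frac{\dot F_i(u)\dot q_i(u)}{12q(u)}\Big\}+o(h^2).$$

Expand $F(z)$ around $u$ and take expectations. The result is

$$h^{-2}b\to-\frac1{12q}\sum_i\frac{\partial}{\partial u_i}\big(q\,\alpha_i\dot F_i\big)\quad\text{almost everywhere.}$$

The limit equals $L\alpha$, because $(dx_i/du_i)^2=w_i$.

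To dominate the convergence, note that the $i$th coordinate of the midpoint of $A(x)$ is

$$x_i+(dx_i/du_i)(z_i-u_i)+O(h^2).$$

This holds also when the $i$th side was truncated in step 3, for then $dx_i/du_i=O(h)$ and that side has length $O(h^2)$. The $\mu$-centroid of the cell is within $O(h^2)$ of its midpoint. Taylor's formula and $E(z_i-u_i)=O(h^2)$ now give

$$\|b\|_\infty\le Ch^2\|f\|_{C^2}, \tag{A.3}$$

with $C$ independent of $f$ and $n$. Hence $h^{-2}b\to L\alpha$ in $L_2(\mu)$.

*The kernel.* Let $u$ be at distance at least $\delta$ from the boundary. By (A.2), uniformly in such $u$ and in $\zeta$,

$$h^dq(u)K(u,u+h\zeta)\to\sum_NP(N\mid u)\,T_{\Lambda/N}(\zeta),$$

where $\Lambda/N$ is the vector with entries $\Lambda/N_i$. The left side vanishes unless $|\zeta|_\infty\le\Lambda$.

By Jensen's inequality, the remaining $u$ contribute to $\|K\|_v^2$ at most $\|v\|_\infty$ times the expected number of cells meeting the boundary layer. That number is $O((\delta+h)h^{-d})$. Letting $\delta\to0$, we obtain

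$$h^d\|K\|_v^2\to V_\Lambda=\int_{[0,\pi]^d}v\int\Big\{\sum_NP(N\mid u)T_{\Lambda/N}(\zeta)\Big\}^2d\zeta\,du .$$

As $\Lambda\to\infty$, $\Lambda/N_i\to\alpha_i^{1/2}$ uniformly. Hence $V_\Lambda\to V(\alpha)$.

*The large bins.* The $l$th exceptional tree adds $h^2\nu_l\{I_{B_l}(f-f_{B_l})+O(h)\}$ to $b$. It adds a kernel of norm $O(h^{2-d/2})$ to $K$, which is negligible. So $h^{-2}b\to B$, the limit $V_\Lambda$ is unchanged, and (A.3) persists.

*The risk.* In both problems $\mathrm{IMSE}_1=\langle b,f\rangle+O(h^{-d}/n)$, where in (R) we use the modified estimator of Lemma A.1. Together with (A.1), this settles (D).

In (R) put $m_A=n\mu(A)$. The cells at distance at least $\delta$ from the boundary have $m_A\ge c_\delta h^{-4}$, except in the exceptional trees, whose total weight is $O(h^2)$. Counting the other cells as above gives

$$E\sum_A\min(1,1/m_A)=o(h^{-d}). \tag{A.4}$$

This implies (1.3), since $me^{-m}\le\min(1,1/m)$.

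The modified estimate in $A$ is $f_A+N_A^{-1}\sum_jI_A(X_j)(Y_j-f_A)$, where the second term is zero if $N_A=0$. Replace $N_A$ by $m_A$ in this expression. The mean squared change is at most a constant times

$$E\{N_A(N_A^{-1}-m_A^{-1})^2;\,N_A>0\}\le4\min(m_A^{-1},m_A^{-2}).$$

Here we used the bound $E\{N_A^{-1};N_A>0\}\le\min(2m_A^{-1},\,m_A^{-1}+3m_A^{-2})$. By (A.4) the integrated change is $o(h^4)$.

Finally split $Y_j-f_A$ into $Y_j-f(X_j)$ and $f(X_j)-f_A$. For $M=\infty$ the first part has integrated variance $\|K\|_v^2/n$. The second has at most $n^{-1}E\sum_A\operatorname{cov}_A(f,f)=o(h^4)$. Formula (A.1) completes the proof. ∎

By (2.1) and Theorem 1, $\mathcal C\subset\mathcal C_0$.

**Lemma A.2.** *Let $g\in\mathcal C_0$. Near each point of $G$, $g$ has a version that is monotone in each variable, in the same direction as $f$. Moreover*

$$\inf_\alpha\{2\langle L\alpha,g\rangle+V(\alpha)\}=\Phi(g)<\infty .$$

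*Proof:* Put $H_i=p\,w_i\dot f_i\in C^1(Q)$. The functional $\varphi\mapsto-\int g\,\partial_i(H_i\varphi)\,dx$ is nonnegative for nonnegative $\varphi\in C^1(Q)$. It is therefore integration against a finite measure $\lambda_i\ge0$ on $Q$, and

$$2\langle L\alpha,g\rangle=\frac16\sum_i\int\alpha_i\,d\lambda_i .$$

On $G$ the distributional derivative $\partial_ig$ equals $\lambda_i/H_i$, which locally has the sign of $\dot f_i$. Limits of averages of $g$ over small cubes with a corner at $x$ provide the monotone version, and (F1) applies to it. By Lebesgue's theorem along lines, the absolutely continuous part of $\lambda_i$ has density $w_i\gamma_i$ on $G$.

Next we show that $\lambda_i\{H_i=0\}=0$. Take $\varphi=\chi(H_i/\delta)$, where $\chi\ge0$ is smooth with compact support and $\chi(0)=1$. The function $\partial_i(H_i\varphi)$ is bounded uniformly in $\delta$. As $\delta\to0$ it tends to $I\{H_i=0\}\,\partial_iH_i$, which vanishes almost everywhere. Dominated convergence proves the claim.

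Thus at almost every point outside $G$, either $v=0$ or one of the densities of the $\lambda_i$ vanishes. The pointwise infimum over $\alpha$ of the Lebesgue integrand of $2\langle L\alpha,g\rangle+V(\alpha)$ is zero at such points. On $G$ it is $(1+d/2)Z$, by (4.1). This gives the inequality "$\ge$", and the choice $\alpha_i\equiv1$ shows that $\Phi(g)<\infty$.

For the converse, fix $k$. Let $\alpha$ be a measurable pointwise minimizer with values in $[1/k,k]^d$. Reset it to $1/k$ on a Lebesgue null set carrying the singular parts of the $\lambda_i$.

This $\alpha$ is a limit of $C^1$ functions with values in $[1/k,k]^d$, almost everywhere for $dx+\sum\lambda_i$. Since $\prod w_i^{-1/2}$ is integrable, the values of the functional converge. As $k\to\infty$ the singular contribution vanishes. The pointwise minima decrease to their infimum, dominated by the integrand at $\alpha_i\equiv1$. ∎

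The next lemma contains the lower bound. Fix $g\in\mathcal C$, numbers $\varepsilon,\eta>0$ and $r>1$. With $Z,\tau$ from (4.1) and (4.2), put

$$g'=g+\varepsilon f,\qquad S=\{x\in G:\ Z>0,\ 1/r\le\tau_i\le r\text{ for all }i\},$$

$$T(x,y)=I_S(x)\,T_{h\tau(x)}(x-y)/p(x).$$

Let $\pi_n(x)$ be the probability that the vector of sides of $A(x)$, divided by $h$, is at distance at least $\eta$ from $\tau(x)$.

**Lemma A.3.** *There is a positive function $c$ on $\{Z>0\}$, depending on $g$ and $\eta$ but not on $\varepsilon$ or $r$, with the following property. For every sequence of forests with $R<\infty$, subject to (1.3) in (R),*

$$\liminf\Big\{R-\|h^{-2}b-g'+\kappa f\|^2-h^d\|K^\circ-T\|_v^2-\int_Sc\,\pi_n\,dx\Big\}\ge\Big(1+\frac d2\Big)\int_SZ\,dx-\|g'-\kappa f\|^2 .$$

*Proof:* Completing squares shows that the first three terms in the braces add up to

$$2h^{-2}\langle b,g'\rangle+2h^d\langle K^\circ,T\rangle_v-\|g'-\kappa f\|^2-h^d\|T\|_v^2 . \tag{A.5}$$

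By (4.2) and dominated convergence, $h^d\|T\|_v^2\to\int_SZ\,dx$. Since $h^dT$ is bounded, replacing $K^\circ$ by $K$ in (A.5) costs $O(e_n)$. By (2.1) and the definition of $K$, the first two terms of (A.5) then equal $E\int U_n(A(x))\,d\mu(x)$, where

$$U_n(A)=2h^{-2}\operatorname{cov}_A(f,g')+\frac{2h^d}{\mu(A)^2}\int_A\int_AT(y,z)v(z)\,d\mu(z)\,d\mu(y).$$

Both terms are nonnegative for every box.

Fix $x\in S$ at which $g$ is differentiable and (F2) holds for $I_S$ and the $\tau_iI_S$. Almost every $x\in S$ qualifies. Consider boxes $A_n\ni x$ with sides $ht_n$, along any subsequence.

*Suppose first that $|t_n|\to\infty$.* Choose $\delta\le1$ such that every $|\dot f_i|$ is bounded below on the cube with centre $x$ and half-side $\delta$. Intersecting $A_n$ with this cube retains at least the fraction $\delta$ of each side, and hence a fixed fraction of its mass. On the intersection, the variance of $f$ along a line in direction $i$ is at least a constant times $h^2t_{n,i}^2$.

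It follows that $\operatorname{cov}_{A_n}(f,f)\ge c_xh^2|t_n|^2$ for some $c_x>0$. Since $g\in\mathcal C$, we get $U_n(A_n)\ge2\varepsilon c_x|t_n|^2\to\infty$.

*Suppose next that $t_n\to t\in[0,\infty)^d$.* The boxes have diameter $O(h)$. Differentiability at $x$ gives

$$2p(x)\,h^{-2}\operatorname{cov}_{A_n}(f,g)\to\frac16\sum_it_i^2\gamma_i=\frac Z2\sum_i(t_i/\tau_i)^2 .$$

The function $T_\tau(\zeta)$ is bounded and Lipschitz in $\tau\in[1/r,r]^d$, uniformly in $\zeta$. By (F2), we may therefore replace $I_S(y)$ and $\tau(y)$ by their values at $x$ in the second term of $U_n$. By Section 2.3, $p(x)$ times that term tends to $2Z\prod_i\psi(t_i/\tau_i)$. This is valid also when some $t_i=0$. Dropping $\varepsilon\operatorname{cov}_{A_n}(f,f)$, we have

$$\liminf p(x)U_n(A_n)\ge2Z\Big\{\prod_i\psi(t_i/\tau_i)+\frac14\sum_i(t_i/\tau_i)^2\Big\}.$$

By (2.3), the right side is at least $(2+d/2)Z$. Let $c(x)$ be the smaller of $1$ and its least excess over this value for $|t-\tau(x)|\ge\eta$. Then $c(x)>0$, because the right side is continuous and coercive in $t$, and (2.3) is strict away from $t=\tau$.

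Every sequence of boxes has a subsequence of one of the two kinds. So the bounds hold uniformly over boxes containing $x$, and

$$p(x)\,EU_n(A(x))\ge(2+d/2)Z(x)+c(x)\pi_n(x)-o(1).$$

The left side is nonnegative, and $Z$ is bounded on $S$. The deficit in this inequality is therefore bounded, and its integral over $S$ tends to zero. Discard the nonnegative contribution from outside $S$ and substitute in (A.5). ∎

**Proof of Theorem 2:** Use (2.2) and Lemma A.3, and then let $\varepsilon\to0$ and $r\to\infty$. This gives

$$\liminf h^{-4}\,\mathrm{IMSE}\ge\sup_{g\in\mathcal C}\{\Phi(g)-\|g-\kappa f\|^2\}. \tag{A.6}$$

Let $J_*$ be the infimum of $J$ over designs. By Theorem 1, a design and a $\Lambda$ that change slowly enough with $n$ give $h^{-4}\,\mathrm{IMSE}\to J_*$, with (1.3) satisfied. So $J_*$ is at least the supremum in (A.6). It remains to find $g^*\in\mathcal C$ whose value is at least $J_*$.

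The designs form a convex set, on which $B$ is linear and $V$ is convex. Also $J=\|B+\kappa f\|^2-\kappa^2\|f\|^2+V$. Take a minimizing sequence of designs. By the parallelogram law, the corresponding functions $B$ converge in $L_2(\mu)$ to some $B_*$. The values of $V$ then converge to some $V_*$, and

$$J_*=\|B_*\|^2+2\kappa\langle B_*,f\rangle+V_* .$$

Put $g^*=B_*+\kappa f$. Mix the minimizing sequence with an arbitrary design, giving the latter weight $s$. Pass to the limit along the sequence, and then let $s\to0$. This yields

$$2\langle B,g^*\rangle+V(\alpha)\ge2\langle B_*,g^*\rangle+V_*\quad\text{for every design.} \tag{A.7}$$

Letting the weight of a single box tend to infinity in (A.7) shows that $g^*\in\mathcal C$. Now take designs without large bins and minimize over $\alpha$. By Lemma A.2, $\Phi(g^*)\ge2\langle B_*,g^*\rangle+V_*$. Hence

$$\Phi(g^*)-\|g^*-\kappa f\|^2\ge\|B_*\|^2+2\kappa\langle B_*,f\rangle+V_*=J_* .$$

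This proves $\mathcal E_\kappa=J_*$. The maximizer is unique by strict concavity.

If $G$ is empty, then $\Phi=0$ and the maximum is zero. Otherwise $g=(\kappa+s)f$ has the value $(\kappa+s)^{d/(d+2)}\Phi(f)-s^2\|f\|^2$, which is positive for small $s>0$.

For Remark 3, run the argument among designs without large bins. Multiplying $\alpha$ by large constants in (A.7) gives $g^*\in\mathcal C_0$, and the inequality for $\Phi(g^*)$ follows as before. Conversely, Lemma A.2 gives $\Phi(g)-\|g-\kappa f\|^2\le J$ for every $g\in\mathcal C_0$ and every such design. ∎

**Proof of Theorem 3:** Replace $g^*$ by $g^*+\varepsilon f$. Then $Z$ decreases nowhere, and everywhere on $G$ it is at least $\varepsilon^{d/(d+2)}$ times the value of $Z$ for $g=f$. If $Z^*$ vanished on a subset of $G$ of positive measure, $\Phi$ would increase by order $\varepsilon^{d/(d+2)}$. The squared norm changes by only $O(\varepsilon)$, which contradicts maximality.

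For an efficient sequence, (2.2) gives $\limsup R\le\mathcal E_\kappa$. Apply Lemma A.3 with $g=g^*$. The sum

$$\|h^{-2}b-g^*-\varepsilon f+\kappa f\|^2+h^d\|K^\circ-T\|_v^2+\int_{S_r}c\,\pi_n\,dx$$

has upper limit at most

$$\Big(1+\frac d2\Big)\int_{G\setminus S_r}Z^*dx+\|g^*+\varepsilon f-\kappa f\|^2-\|g^*-\kappa f\|^2 .$$

This bound tends to zero as $\varepsilon\to0$ and $r\to\infty$. The first term of the sum gives (i). The other two, restricted to $x$ in a fixed $S_{r_0}$, give (iii) and (ii). ∎

**Proof of Theorem 4:** List the triples $(\alpha,\nu,\Lambda)$ in which the $\alpha_i$ are positive polynomials with rational coefficients, the boxes and weights are rational, and $\Lambda$ is an admissible integer. The value $J$ is continuous under $C^1$ approximation of $\alpha$ and under approximation of the boxes and weights. So for every $f$, the limits in Theorem 1 for this list have infimum $\mathcal E_0$.

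Let $n_1=\lceil\sqrt n\,\rceil$ and $h=(n-n_1)^{-1/(d+4)}$. Let $K_k$ be the kernel of the $k$th forest on the list. For $\varphi\in C^2(Q)$ define

$$\rho_k(\varphi)=h^{-4}\|\varphi-K_k\varphi\|^2+h^d\iint K_k(x,y)^2\varphi(y)\,dy\,dx .$$

When filled with $n-n_1$ observations, this forest has IMSE at most $h^4\rho_k(f)$. By (A.3) and the bound on the number of cells, there are constants $C_k$, not depending on $f$ or $n$, such that

$$|\rho_k(\varphi)-\rho_k(f)|\le C_k(1+\|f\|_{C^2})(\Delta+\Delta^2),\qquad\Delta=\|\varphi-f\|_{C^2}.$$

Take a smooth density $\varphi_0$ supported in $[-1,1]^d$, and put $\delta=(\log n)^{-2}$. From the first $n_1$ observations form

$$f^*(x)=\frac1{n_1\delta^d}\sum_{j\le n_1}\varphi_0\Big(\frac{X_j-(1-2\delta)x-\delta\mathbf 1}{\delta}\Big).$$

Its mean is $\int\varphi_0(z)f\big((1-2\delta)x+\delta\mathbf 1+\delta z\big)\,dz$, in which the argument stays in $Q$. For $f\in C^3$ this mean is within $O(\delta)$ of $f$ in $C^2$. By Sobolev's inequality, the random part has mean squared $C^2$ norm $O(\delta^{-a}/n_1)$, for some $a$ depending on $d$. So $E(\Delta+\Delta^2)=O(\delta)$ for $\varphi=f^*$.

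Let $\hat k$ minimize $\rho_k(f^*)$ among those $k\le n$ with $C_k\le\log n$ and $h^2\sum_l\nu_l\le1$. Each fixed $k$ is eventually admitted, and then

$$E\rho_{\hat k}(f)\le\rho_k(f)+O(1/\log n).$$

Let $n\to\infty$, use Theorem 1, and take the infimum over $k$. This gives $\limsup n^{4/(d+4)}\,\mathrm{IMSE}\le\mathcal E_0$. The reverse inequality follows from Theorem 2, by conditioning on the first $n_1$ observations. ∎
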